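\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Minimax rates for extreme value generalized additive models:\\ more covariates can make the shape easier to estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme value generalized additive models describe a conditional tail by additive location, log-scale and shape functions. We determine the minimax rate for the shape function, up to logarithmic factors, when it depends on at least three covariates and exceeds the second-order parameter. The threshold is learned from the data, and the shape may change sign. For short tails, the rate is polynomially faster than the best rate with a single covariate. Beyond an explicit critical shape, it equals the rate for estimating one extreme value index without covariates. The error of the whole estimated function is then asymptotically a single normal variable times the true function, which gives a simultaneous confidence band. The cause is a rigidity property: the upper endpoint determines the shape function, to first order, up to one constant factor.
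\end{abstract}

\section{Introduction}

Excesses over a high threshold approximately follow a generalized Pareto distribution (GPD), whose shape parameter $\gamma$ governs extrapolation beyond the data (Pickands 1975). If the second-order parameter is $\rho=-r<0$, the best rate for estimating $\gamma$ from $N$ observations is
\begin{equation}
N^{-1/(2+1/r)}, \label{free}
\end{equation}
as shown by Hall and Welsh (1984) and Drees (1998). For $\gamma<0$ there is a finite upper endpoint, which can be estimated faster than the shape (Hall 1982, Smith 1985).

Davison and Smith (1990) let the GPD parameters depend on covariates. Chavez-Demoulin and Davison (2005) used generalized additive models (GAM) for them. Youngman (2019) combined this with an additive threshold, and the approach is implemented in the package {\sf evgam} (Youngman 2022). Yoshida (2023) gave the first asymptotic theory. With $K$ knots, smoothness $m$ and exceedance probability $p_N$, his bound for the penalized spline estimator is $\sqrt{K/(Np_N)}+K^{-m}+p_N^{r}$. Its minimum has order
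\begin{equation}
N^{-1/(2+1/r+1/m)}. \label{one}
\end{equation}
That theory takes the threshold function as given and assumes a concave expected log-likelihood. It disregards the bias caused by a non-additive log-scale, excludes shapes that change sign, and contains no lower bound.

The rate (\ref{one}) is the rate for a single covariate. In ordinary GAM, the single-covariate rate is the optimal one in every dimension (Stone 1986, Horowitz and Mammen 2004). One would therefore expect (\ref{one}) to be optimal here. We show that this is false for short tails. We work in the model with additive location, log-scale and shape, assume $\gamma>\rho$, and need none of the four restrictions just listed. The rate depends on the number
\begin{equation}
\gamma_*=\max_{j}\ \max_{u}\ \min\{\gamma(z):z_j=u\}. \label{star}
\end{equation}
Up to logarithmic factors, the results are as follows.
\begin{itemize}
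\item If $\gamma_*\ge0$, or if the shape depends on only one covariate, the minimax rate is (\ref{one}).
\item If $\gamma_*<0$ and the shape depends on at least three covariates, the minimax rate is an explicit power of $N$ that is faster than (\ref{one}). Two covariates do not always suffice.
\item If, in addition, $\gamma_*$ lies below a critical value, the rate is (\ref{free}) and the estimator has a Gaussian limit of rank one. For $\rho=-1$ and $m=2$, the critical value is $-1/5$.
\end{itemize}

Fast rates for a regression endpoint itself are known from Hall and Van Keilegom (2009) and Jirak et al. (2014). What is new here is that the additive structure transfers the accuracy of the endpoint to the shape and scale. We borrow several standard devices: the three-quantile estimator of Pickands (1975), one-step correction with sample splitting, marginal integration (Linton and Nielsen 1995), and the splicing of tails used for lower bounds by Hall and Welsh (1984).

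Section 2 states the tail approximation, and Section 3 defines the model and the estimator. Section 4.1 lists the conditions. Section 4.2 gives the upper bound, the lower bound and the limit distribution. Section 5 discusses the limits of the results. The Appendix contains the proofs.

\section{Preliminaries}

\subsection{Extreme value theory}

For $\theta=(\mu,s,\gamma)^\top\in\R^3$ and $\sigma=e^s$, let
\[
S_\theta(y)=\Bigl(1+\gamma\frac{y-\mu}{\sigma}\Bigr)^{-1/\gamma},\qquad
q_\theta(t)=\mu+\sigma\int_0^te^{\gamma v}dv,\qquad a_\theta(t)=e^{s+\gamma t},
\]
with the usual limit at $\gamma=0$. Then $S_\theta(q_\theta(t))=e^{-t}$ for every real $t$. Fix $\zeta\in(0,1]$, $r=-\rho>0$ and $L\ge\max(2,2/r)$. We say that $Y$ has tail parameter $\theta$ if
\begin{equation}
\left|\frac{P(Y>q_\theta(t))}{\zeta e^{-t}}-1\right|\le Le^{-rt}\qquad\text{for all }t\ge0. \label{tail}
\end{equation}
This is a second-order condition in the form of an inequality, and it requires no density. Under (\ref{tail}), the excess over a high threshold $q_\theta(t)$ is approximately GPD with shape $\gamma$ and scale $a_\theta(t)$. For $\gamma<0$, the upper endpoint and its gradient in $\theta$ are
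\begin{equation}
y^*_\theta=\mu-\sigma/\gamma,\qquad \dot y_\theta=(1,\,-\sigma/\gamma,\,\sigma/\gamma^2)^\top, \label{endpoint}
\end{equation}
and we put $S_\theta=0$ beyond $y^*_\theta$.

\subsection{Extreme value theory in regression}

Let $Z$ be a covariate in $\Z=[0,1]^d$, and suppose that $Y$ given $Z=z=(z_1,\ldots,z_d)$ has tail parameter $\theta(z)$. This is the point process parametrization of Smith (1989). It holds, for every $r$, if $\mu(z)$ is the conditional $(1-\zeta)$-quantile and the excess over it is GPD, as in Youngman (2019). It holds with $\zeta=r=1$ if the conditional law is generalized extreme value. Apart from such examples, (\ref{tail}) asks only that the model become accurate in the far tail.

At the threshold $q_{\theta(z)}(t)$, the log-scale is $s(z)+t\gamma(z)$. If $s$ and $\gamma$ are additive, it is additive at every level $t$, so raising the threshold creates no model bias. For other thresholds a log-linear or log-additive scale is generally not preserved (Eastoe and Tawn 2009). A constant threshold also concentrates the exceedances where the tail is heaviest (Yang 2026). Our setting and that of Yoshida (2023) are not nested: there the threshold is given, whereas here it is unknown and is generated by $\theta$.

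\section{Extreme Value Generalized Additive Models}

We observe independent copies $(Y_i,Z_i)$, $i=1,\ldots,N$, of $(Y,Z)$. Write $\ell=\log N$ and $x_\pm=\max(\pm x,0)$, and let $|\cdot|$ be the largest absolute entry of a vector or matrix. The coordinates of $f\in\R^3$ are $(f^\mu,f^s,f^\gamma)$.

\subsection{Generalized additive model}

Fix a real number $m\ge1$. Let ${\cal H}(L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lceil m\rceil-1$ are bounded by $L$, the last one being H\"older with exponent $m-\lceil m\rceil+1$ and constant $L$. These functions are $L$-Lipschitz. The parameter set $\Theta$ consists of all $\theta:\Z\to\R^3$ of the form
\[
\mu(z)=\sum_{j=1}^d\mu_j(z_j),\qquad s(z)=\sum_{j=1}^ds_j(z_j),\qquad \gamma(z)=\sum_{j=1}^dg_j(z_j),
\]
with $\mu_j,s_j,g_j\in{\cal H}(L)$ and $\min\gamma\ge\rho+1/L$. With $\osc g=\max g-\min g$, the number (\ref{star}) equals $\gamma_*=\min\gamma+\max_j\osc g_j$. We put $\kappa=(\gamma_*)_-$ and define, for $x\ge0$,
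\begin{equation}
\alpha(x)=\begin{cases}(2r+1)/(r+x),&x\le1/2,\\ 1/x,&x>1/2,\end{cases}
\qquad
\eps_N(x)=\max\bigl\{N^{-1/\alpha(0)},\ N^{-1/(\alpha(x)+1/m)}\bigr\}. \label{rate}
\end{equation}
The function $\alpha$ is decreasing and Lipschitz. The rate (\ref{free}) is $N^{-1/\alpha(0)}$, and (\ref{one}) is $\eps_N(0)$.

\subsection{Peak over threshold}

Let $\tilde\theta\in\Theta$ be a pilot estimate and let $\delta=\theta-\tilde\theta$. We turn exceedances of the pilot thresholds into noisy observations of $\delta$. All quantities below are evaluated at the covariate value, which we suppress. Define
\[
U(t)=\zeta^{-1}e^tI\{Y>q_{\tilde\theta}(t)\}-1,\qquad
V(t)=\frac{\nabla q_{\tilde\theta}(t)}{a_{\tilde\theta}(t)},\qquad
W(t)=\diag(e^{-\tilde\gamma_+t},1,1),
\]
where $\nabla$ is the gradient in the parameter. The matrix $W$ discounts the location where the tail is heavy.

Put $b_0=1/(2Lr)\le1/4$ and $J=\lceil2/b_0\rceil$. We use a polynomial $T(x)=\sum_lT_lx^l$ to remove nonlinear effects of the pilot error. If $\tilde\gamma>-r/4$, let $T\equiv1$. Otherwise let $T$ be the Hermite interpolation polynomial of degree at most $J+1$ with
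\[
T(1)=T(e^{-\tilde\gamma})=1,\qquad T'(1)=0,\qquad T(e^{-k\tilde\gamma})=0\quad(2\le k\le J).
\]
Let $M$ be the matrix with rows $V(t+i)^\top$, $i=0,1,2$. Our first statistic is
\[
\Psi=W(t)M^{-1}\Bigl(\sum_lT_l\,U(t+i+l)\Bigr)_{i=0,1,2}.
\]
The second is defined where $\tilde\gamma<0$. Given a small number $D$ and a large number $R$, it is
\[
\Xi=a_{\tilde\theta}(t')U(t'),\qquad
t'=\begin{cases}\log(R/D)/(r+|\tilde\gamma|),&|\tilde\gamma|\le1/2,\\ \log(1/(RD))/|\tilde\gamma|,&|\tilde\gamma|>1/2.\end{cases}
\]
Lemma \ref{pseudo} shows that their conditional means are close to $W(t)\delta$ and $\dot y_{\tilde\theta}^\top\delta$, respectively.

These statistics are averaged with weights. For $z^*\in\Z$ and a bandwidth $h$, fix a cube $Q\subset\Z$ of side $h$ containing $z^*$. Let $\K f$ be the value at $z^*$ of the $L_2(Q)$-projection of $f$ onto the polynomials of degree less than $m$. Put $\Omega=\{z:\tilde\gamma(z)\le\tilde\gamma_*+1/\ell\}$. Lemma \ref{weights} provides weight functions $w_1,\ldots,w_4$ and a linear functional $\nu$ such that
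\begin{align}
W(t)(z^*)\,\K f&=\int w_1W(t)f\,dz, \label{w1}\\
\K f&=\int (w_2f+w_3\,\dot y_{\tilde\theta}^\top f)\,dz, \label{w2}\\
\K f^\gamma-\nu(f)\,\K\tilde\gamma&=\int w_4\,\dot y_{\tilde\theta}^\top f\,dz \label{w3}
\end{align}
for all continuous additive $f:\Z\to\R^3$. Here $w_1,w_2$ are matrix-valued, $w_3$ is vector-valued and $w_4$ is scalar. The last three vanish outside $\Omega$, and $\nu$ depends on neither $z^*$ nor $h$.

\subsection{Estimation}

Let $R=\ell^A$ and $c_0=1/\{12d(1+1/r)\}$. The constants $A$ and $A'$ are chosen in the proof of Lemma \ref{halve}. Write $t_D=\log(R/D)/r$. Fix a finite $N^{-1}$-net $\Theta_N\subset\Theta$ for the supremum norm and a grid ${\cal G}\subset\Z$ of mesh $N^{-1}$. Split the sample into quarters, and the second quarter into $\lfloor\ell\rfloor$ blocks of equal size, discarding remainders.

\medskip\noindent{\bf Step 1.} Set $D=N^{-c_0}$ and use the first quarter. Divide $\Z$ into cubes of side $1/\lceil N^{1/(2d)}\rceil$, and let $\hat p$ be the histogram density of the covariates. In each cube, let $\hat q_i$ be the empirical quantile of $Y$ with upper tail probability $\zeta e^{-t_D-i}$. Solve $q_{\theta^P}(t_D+i)=\hat q_i$, $i=0,1,2$, for $\theta^P$. The first pilot $\tilde\theta$ minimizes $\sup_z|W(t_D)(\theta'-\theta^P)|$ over $\theta'\in\Theta_N$, where $W$ is computed from $\theta^P$. Put $\bar\kappa=-\tilde\gamma_*-2/\ell$ if this number is at least $3r\log R/(c_0\ell)$, and $\bar\kappa=0$ otherwise. The value $\bar\kappa$ is not updated later.

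\medskip\noindent{\bf Step 2.} While $D\ge\ell^{A'}\eps_N(\bar\kappa)$, take a new block. Let $\mathbb P[g]$ be the average of $g(Y_i,Z_i)/\hat p(Z_i)$ over it. With $t=t_D$ and $h=(D/R)^{1/m}$, compute for each $z^*\in{\cal G}$
\[
\hat\delta(z^*)=\begin{cases}\mathbb P[w_1\Psi],&\bar\kappa=0,\\ W(t_D)(z^*)\,\mathbb P[w_2\Psi+w_3\Xi],&\bar\kappa>0.\end{cases}
\]
Replace $\tilde\theta$ by a minimizer of $\max_{\cal G}|W(t_D)(\theta'-\tilde\theta)-\hat\delta|$ over $\theta'\in\Theta_N$, and replace $D$ by $D/2$. The last pilot is the estimator $\hat\theta=(\hat\mu,\log\hat\sigma,\hat\gamma)^\top$.

\medskip\noindent{\bf Step 3.} This step is used only for inference. Keep the last $D$ and take $\hat\theta$ as the pilot. On the third quarter, use $R'=e^{\sqrt\ell}$ in place of $R$ in $\Xi$ and $h$, and put
\[
\check\gamma(z^*)=\hat\gamma(z^*)+\mathbb P[w_4\Xi].
\]
Extend $\check\gamma$ to $\Z$ by the nearest grid point. On the fourth quarter, compute $\Psi$ at the level $t=\log(N/k_N)$, with $k_N$ as in Theorem \ref{clt}, and put
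\[
\hat c=\frac{\sum_i\check\gamma(Z_i)\{\hat\gamma(Z_i)+\Psi_i^\gamma\}}{\sum_i\check\gamma(Z_i)^2},\qquad
\hat v=\frac{\{\sum_i\check\gamma(Z_i)^2(\Psi_i^\gamma)^2\}^{1/2}}{\sum_i\check\gamma(Z_i)^2},\qquad
\gamma^\dagger=\hat c\,\check\gamma.
\]

Only finitely many weight functions can occur, so they can be fixed in advance. If an operation is undefined, the procedure returns a fixed element of $\Theta$ and $\hat v=1$.

\section{Asymptotic Theory}

\subsection{General condition}

We use the following conditions.
\begin{itemize}
\item[(C1)] $Z$ has an $L$-Lipschitz density $p\ge1/L$ on $\Z$.
\item[(C2)] $\theta\in\Theta$.
\item[(C3)] For each $z\in\Z$, the law of $Y$ given $Z=z$ satisfies (\ref{tail}) with parameter $\theta(z)$.
\item[(C4)] $\osc g_j\ge1/L$ for at least three indices $j$.
\end{itemize}
The density in (C1) is unknown, and the covariates may be dependent. (C2) allows $\gamma$ to change sign. Its lower bound on $\gamma$ lets us estimate the endpoint on a finer scale than its distance from the threshold. For $\rho=-1$ and large $L$, it admits any shape function with minimum above $-1$. (C4) says that three covariates affect the shape. No nondegeneracy is required of $\mu$ or $\sigma$, which may be constant. The estimator uses $(d,m,\rho,L,\zeta)$, but not $\kappa$ or the sign of $\gamma$.

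\subsection{Main results}

We begin with the rate of uniform convergence.

\begin{theorem}\label{upper}
Suppose that {\rm (C1)--(C4)} hold. There are $C$ and $N_0$, depending only on $(d,m,\rho,L,\zeta)$, such that for $N\ge N_0$, with probability at least $1-N^{-1}$,
\[
\|\hat\gamma-\gamma\|_{L_\infty}+\|\log\hat\sigma-\log\sigma\|_{L_\infty}\le(\log N)^C\eps_N(\kappa).
\]
If {\rm (C4)} is dropped and $\bar\kappa$ is set to zero, the same bound holds with $\eps_N(0)$.
\end{theorem}

Whenever $\gamma_*<0$, the rate $\eps_N(\kappa)$ is polynomially faster than (\ref{one}). For example, if $\rho=-1$ and $m=2$, then
\[
\eps_N(\kappa)=\begin{cases}N^{-2/7},&\gamma_*\ge0,\\ N^{-2(1+\kappa)/(7+\kappa)},&-1/5\le\gamma_*\le0,\\ N^{-1/3},&\gamma_*\le-1/5.\end{cases}
\]
The tail need not be short everywhere. If $d=5$, $\min\gamma=-0.4$ and every $g_j$ has oscillation $0.1$, then $\gamma$ ranges over $[-0.4,0.1]$ and $\gamma_*=-0.3$. The rate $N^{-1/3}$ then holds in the heavy-tailed region too.

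The next theorem shows that the rate cannot be improved, even locally. Call $\theta_0$ interior if its components lie in ${\cal H}(L')$ for some $L'<L$ and $\min\gamma_0>\rho+1/L$. Let $\kappa_0$ be its value of $\kappa$, and let
\[
{\cal R}_N(\theta_0)=\inf_{\gamma_N}\ \sup\ E\|\gamma_N-\gamma\|_{L_1}.
\]
The infimum is over all estimators. The supremum is over the distributions satisfying (C1)--(C3) with $\sup_z|\theta-\theta_0|\le1/\log N$.

\begin{theorem}\label{lower}
Let $\theta_0$ be interior. For some $C$ and all large $N$,
\[
{\cal R}_N(\theta_0)\ge(\log N)^{-C}\eps_N(\kappa_0).
\]
The bound holds with $\eps_N(0)$ in place of $\eps_N(\kappa_0)$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\gamma_0$ depends on at most one covariate;
\item[\rm(ii)] $\sigma_0=\gamma_0^2$ and $-1/\alpha(0)\le\gamma_0<0$ on a slab $\{z:z_j\in I\}$, where $I$ is a closed interval of positive length.
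\end{itemize}
\end{theorem}

Suppose that three components of $\gamma_0$ have oscillation greater than $1/L$. Since $\hat\gamma$ is bounded, Theorems \ref{upper} and \ref{lower} show that the local minimax rate is $\eps_N(\kappa_0)$, up to logarithms, in every $L_q$-norm with $1\le q\le\infty$. Under (i), it is (\ref{one}), however short the tail is. A negative shape function of three covariates is thus easier to estimate than a negative shape function of one.

Case (ii) shows that three cannot be replaced by two in (C4). For an example, let $\gamma_0=g_1(z_1)+g_2(z_2)$ take values in $(-1/\alpha(0),0)$. Let both components be nonconstant, let $g_1$ vanish on an interval, and put $\sigma_0=g_2^2$.

We now turn to the limit distribution when the rate (\ref{free}) is reached. For $r\le m$, the inequality assumed below is equivalent to $\gamma_*<-r^2/\{(2r+1)m-r\}$.

\begin{theorem}\label{clt}
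Suppose that {\rm (C1)--(C4)} hold and $\alpha(\kappa)+1/m<\alpha(0)$. Let
\[
N^{2r/(2r+1)}/\log N\le k_N=o(N^{2r/(2r+1)}).
\]
Then $\sqrt{k_N}\,\hat v$ is bounded away from zero and infinity in probability, and there are real random variables $G_N\stackrel{D}{\to}G\sim N(0,1)$ such that
\[
\sup_{z\in\Z}\left|\frac{\gamma^\dagger(z)-\gamma(z)}{\hat v}-G_N\,\gamma(z)\right|=o_P\Bigl(\frac1{\log N}\Bigr).
\]
Consequently, for every $x>0$,
\[
P\Bigl(|\gamma^\dagger(z)-\gamma(z)|\le\hat v\bigl\{x|\gamma^\dagger(z)|+1/\log N\bigr\}\ \text{for all }z\in\Z\Bigr)\to P(|G|\le x).
\]
\end{theorem}

The normalization contains no bandwidth or number of knots. An asymptotically exact $95\%$ band for the entire shape function is obtained with the ordinary normal quantile $x=1.96$.

\begin{remark}
If the excess over $\mu(Z)$ is exactly GPD, then (C3) holds for every $r$. When (C4) holds and $\gamma_*\le-m/(2m-1)$, taking $r$ large in Theorem \ref{upper} gives uniform rates for $\gamma$ and $\sigma$ with exponent arbitrarily close to $1/2$.
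\end{remark}

\begin{remark}
The rate depends on the link functions. Suppose that $\log(-\gamma)$ is modeled as additive instead of $\gamma$. Then $\sigma$ and $\gamma$ can be multiplied by the same function of one covariate without moving the endpoint. The proof of Theorem \ref{lower}(i) then gives the lower bound (\ref{one}) in every dimension.
\end{remark}

\section{Conclusion}

Under (C1)--(C4), the minimax exponent for the shape function is given by (\ref{rate}). It moves from the single-covariate value to the covariate-free value as $\gamma_*$ decreases from zero. It is attained with a data-driven threshold and without knowledge of the sign of the shape.

The gain uses the additivity of all three parameter functions. We have not determined the logarithmic factors, classified all cases with two active covariates, or treated $\min\gamma\le\rho$ or unknown $(m,\rho)$. Our estimator was built to establish the rate, and we make no claim about its computational cost. Whether a penalized likelihood estimator attains the same rate remains open.

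\appendix

\section{Outline of proof of theorems}

Where $\gamma=-x<0$, about $\eps^{-\alpha(x)}$ observations locate the endpoint to within $\eps$. A direct estimate of the shape needs $\eps^{-\alpha(0)}$ observations. Estimating one component at one point uses a slab of width $\eps^{1/m}$.

Lemma \ref{rigid} is the main step. It shows that an additive perturbation that leaves the endpoint unchanged to first order must change $\gamma$ by a multiple of $\gamma$, and it bounds the error in this statement. This yields (\ref{w2}), in which only the endpoint weight $w_3$ concentrates on slabs. The requirements are therefore $N\eps^{1/m}\ge\eps^{-\alpha(\kappa)}$ and $N\ge\eps^{-\alpha(0)}$, which give (\ref{rate}). Lemmas \ref{initial} and \ref{halve} carry this out by induction. Identity (\ref{w3}) leaves one unknown scalar, which gives Theorem \ref{clt}. Lemma \ref{splice} constructs the alternatives for Theorem \ref{lower}.

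Below, $C$ and the constants in $O(\cdot)$ may change from line to line. Unless stated otherwise, they depend only on $(d,m,\rho,L,\zeta)$ and not on $A$ or $A'$. All statements are for sufficiently large $N$. Parameter values lie in $[-dL,dL]^3$. We write $z'[j\to z_j]$ for the point $z'$ with its $j$th coordinate replaced by $z_j$. Every additive function satisfies
\begin{equation}
f(z)=\sum_{j=1}^df(z'[j\to z_j])-(d-1)f(z'). \label{add}
\end{equation}

\section{Lemmas}

Let $G_\gamma(x)=(1-\gamma x)^{-1/\gamma}=1+x+O(x^2)$. This function is smooth in $(\gamma,x)$ for bounded $\gamma$ and small $x$.

\begin{lemma}\label{expand}
Let $0\le t\le C\ell$, $|W(t)\delta|\le D$ and $B=De^{\tilde\gamma_-t}\le\ell^{-3}$. Then $S_\theta(q_{\tilde\theta}(t))=e^{-t}G_\gamma(\Delta)$, where
\[
|V(t)^\top\delta|+|\Delta|\le C\ell^2B,\qquad|\Delta-V(t)^\top\delta|\le C\ell^3DB.
\]
If also $t\ge1$ and {\rm (\ref{tail})} holds, then $E[U(t)]=G_\gamma(\Delta)-1+O(e^{-rt})$ and $E[U(t)^2]\le Ce^t$.
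\end{lemma}

\begin{proof}
The identity holds with $\Delta=\{q_\theta(t)-q_{\tilde\theta}(t)\}/a_\theta(t)$, because $1+\gamma\{q_{\tilde\theta}(t)-\mu\}/\sigma=e^{\gamma t}(1-\gamma\Delta)$. The function $q$ is $\mu$ plus a function of $(s,\gamma)$. Between $\tilde\theta$ and $\theta$, the first and second derivatives of the latter are $O(\ell^2e^{\tilde\gamma_+t})$ and $O(\ell^3e^{\tilde\gamma_+t})$. Moreover $e^{\tilde\gamma_+t}/a_{\tilde\theta}(t)\le Ce^{\tilde\gamma_-t}$ and $a_{\tilde\theta}(t)/a_\theta(t)=1+O(\ell D)$. Hence $V(t)^\top\delta=O(\ell^2B)$ and
\[
\Delta=\{V(t)^\top\delta+O(\ell^3DB)\}\{1+O(\ell D)\}.
\]
This proves the bounds. For the last assertion, apply (\ref{tail}) at the level $t-\log G_\gamma(\Delta)=t+o(1)$.
\end{proof}

\begin{lemma}\label{pseudo}
Assume {\rm (C2)} and {\rm (C3)}. Let $\tilde\theta\in\Theta$ and $N^{-1}\le D\le N^{-c_0}$, and fix $z$.

{\rm (a)} If $1\le t\le(1+b_0)\log(1/D)/r$ and $|W(t)\delta|\le D$, then
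\[
E[\Psi\mid z]=W(t)\delta+O(\ell^2e^{-rt}+\ell^CD^{1+b_0}),\qquad|\Psi|\le C\ell^2e^t,\qquad E[|\Psi|^2\mid z]\le C\ell^4e^t.
\]
For $\Psi^\gamma$, the factors $\ell^2$ and $\ell^4$ can be omitted, and $E[(\Psi^\gamma)^2\mid z]\ge e^t/C$.

{\rm (b)} If $\tilde\gamma\le-\bar\kappa<0$, $|\delta|\le D$ and $\ell^3\le R\le D^{-\bar\kappa/(3r)}$, then
\[
E[\Xi\mid z]=\dot y_{\tilde\theta}^\top\delta+O(\ell^4D/R),\qquad E[\Xi^2\mid z]+D|\Xi|\le CR^{\alpha(0)}D^{2-\alpha(\bar\kappa)}.
\]
\end{lemma}

\begin{proof}
(a) Put $x_i=V(t+i)^\top\delta$ and $I_k=\int_0^1v^ke^{-\tilde\gamma(1-v)}dv$. Direct calculation gives, for every $\delta\in\R^3$,
\begin{equation}
x_{i+1}-e^{-\tilde\gamma}x_i=I_0\delta^s+\{(t+i)I_0+I_1\}\delta^\gamma. \label{rec}
\end{equation}
Thus $I_0\delta^\gamma=x_2-(1+e^{-\tilde\gamma})x_1+e^{-\tilde\gamma}x_0$. We can then recover $\delta^s$ from (\ref{rec}), and $\delta^\mu$ from $a_{\tilde\theta}(t)x_0=\nabla q_{\tilde\theta}(t)^\top\delta$. Since $\partial_sq_{\tilde\theta}(t)=O(\ell e^{\tilde\gamma_+t})$ and $\partial_\gamma q_{\tilde\theta}(t)=O(\ell^2e^{\tilde\gamma_+t})$, the matrix $M$ is invertible, $W(t)M^{-1}=O(\ell^2)$, and the last row of $W(t)M^{-1}$ is bounded.

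We have $\tilde\gamma_-\le r(1-2b_0)$. So $B\le CD^{b_0}$ at the levels $t+i$, $0\le i\le J+4$, and Lemma \ref{expand} applies there because $W$ is nonincreasing in $t$. With $c_k$ the Taylor coefficients of $G_\gamma$,
\[
E[U(t+i)\mid z]=x_i+\sum_{k=2}^Jc_kx_i^k+O(e^{-rt}+\ell^CD^{1+b_0}).
\]
If $\tilde\gamma>-r/4$, then $B\le CD^{11/16}$ and the sum is absorbed in the remainder.

Suppose that $\tilde\gamma\le-r/4$. The interpolation nodes of $T$ are bounded and separated, so its coefficients are bounded. By (\ref{rec}), the sequence $x_i$ is a linear combination of $1$, $i$ and $e^{-\tilde\gamma i}$. Therefore $\sum_lT_lx_{i+l}=x_i$. Also by (\ref{rec}), $x_i=x_0e^{-\tilde\gamma i}+O(\ell D)$, so that
\[
x_i^k=x_0^ke^{-k\tilde\gamma i}+O(\ell^CD^{1+b_0})\qquad(2\le k\le J).
\]
The leading terms are annihilated because $T(e^{-k\tilde\gamma})=0$. In both cases, multiplying by $W(t)M^{-1}$ gives the mean. The upper bounds on $\Psi$ follow from $|U(t)|\le Ce^t$ and Lemma \ref{expand}.

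Finally, $\Psi^\gamma=\sum_{i=0}^{J+3}\pi_iU(t+i)$, where $\sum_i\pi_ix^i=T(x)(x-1)(x-e^{-\tilde\gamma})/I_0$. Here $\sum_i\pi_i=0$, and $\max_i|\pi_i|\ge1/C$ because $T(1)=1$. Hence $|\sum_{i\le j}\pi_ie^i|\ge1/C$ for some $j$. It follows that $|\Psi^\gamma|\ge e^t/C$ on the event $q_{\tilde\theta}(t+j)<Y\le q_{\tilde\theta}(t+j+1)$. By Lemma \ref{expand}, this event has conditional probability at least $e^{-t}/C$.

(b) Let $x=-\tilde\gamma\in[\bar\kappa,r)$ and $a=e^{-xt'}$. The assumptions imply $DR^3\le1$ and $x\ge1/\ell$. We claim that
\begin{equation}
DR\le a\le1/R,\qquad ae^{-rt'}\le D/R. \label{abound}
\end{equation}
For $x\le1/2$, we have $a=(D/R)^{x/(r+x)}$ with exponent in $[\bar\kappa/(2r),1/2]$, and $ae^{-rt'}=D/R$. For $x>1/2$, we have $a=DR$ and $ae^{-rt'}\le a^2$. In both cases (\ref{abound}) follows.

In particular $1\le t'\le C\ell$ and $B=D/a\le\ell^{-3}$. Since $\nabla q_{\tilde\theta}(t')=\dot y_{\tilde\theta}+O(\ell^2a)$, Lemma \ref{expand} gives
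\[
E[\Xi\mid z]=\dot y_{\tilde\theta}^\top\delta+O(\ell^2aD+\ell^4D^2/a+ae^{-rt'}).
\]
By (\ref{abound}), the remainder is $O(\ell^4D/R)$. Both $E[\Xi^2\mid z]$ and $D|\Xi|$ are at most $Ca^2e^{t'}$. In the two cases, $a^2e^{t'}$ equals $(D/R)^{2-\alpha(x)}$ and $(DR)^{2-\alpha(x)}$, respectively. It remains to use $|2-\alpha(x)|\le\alpha(0)$ and $\alpha(x)\le\alpha(\bar\kappa)$.
\end{proof}

The next lemma is a quantitative form of the uniqueness of partial fractions.

\begin{lemma}\label{poles}
Let $0<\eta\le1/2$. Let $\xi_1,\xi_2,\xi_3$ be at mutual distance at least $\eta$, with $\eta\le|\xi_k+i\eta|\le dL$ for $0\le i\le6$. Suppose that the three vectors
\[
v_k=\Bigl(a_k+\frac{b_k}{\xi_k+i\eta}+\frac{c_k}{(\xi_k+i\eta)^2}\Bigr)_{0\le i\le6}
\]
lie within distance $\tau$ of one linear subspace of dimension at most two. Then $\min_k(|b_k|+|c_k|)\le\eta^{-C}\tau$.
\end{lemma}

\begin{proof}
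Three vectors in that subspace are linearly dependent. Hence $|\sum_kx_kv_k|\le3\tau$ for some numbers $x_k$ with $\max_k|x_k|=1$. The function
\[
\phi(y)=\prod_{l=1}^3(y+\xi_l)^2\ \sum_{k=1}^3x_k\Bigl\{a_k+\frac{b_k}{y+\xi_k}+\frac{c_k}{(y+\xi_k)^2}\Bigr\}
\]
is a polynomial of degree at most six, and it is $O(\tau)$ at $y=0,\eta,\ldots,6\eta$. By Lagrange interpolation, its coefficients are $O(\eta^{-6}\tau)$. At $y=-\xi_k$, the function $\phi(y)/\prod_{l\ne k}(y+\xi_l)^2$ has value $x_kc_k$ and derivative $x_kb_k$. Both are therefore at most $\eta^{-C}\tau$ in absolute value. Choose $k$ with $|x_k|=1$.
\end{proof}

Let $d\ge3$. An {\it $\eta$-grid} for $\gamma$ is a set of points
\[
\Gamma=\{(u_1(i_1),u_2(i_2),u_3(i_3),u_4,\ldots,u_d):0\le i_1,i_2,i_3\le11\}
\]
at which $\gamma$ equals $\gamma(\bar z)+\eta(i_1+i_2+i_3)$. Here $\bar z$ is the point with $i_1=i_2=i_3=0$. For $z\in\Z$, let $\Gamma(z)$ consist of $\Gamma$ and the points $z'[j\to z_j]$ with $z'\in\Gamma$ and $1\le j\le d$.

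\begin{lemma}[Rigidity of the endpoint]\label{rigid}
Let $\theta\in\Theta$, let $\Gamma$ be an $\eta$-grid for $\gamma$ with $0<\eta\le1/2$, and suppose that $\gamma\le-\eta$ on $\Gamma(z)$. For an additive $f:\Z\to\R^3$, put $\tau=\max_{\Gamma(z)}|\dot y_\theta^\top f|$. Then
\[
\Bigl|f^\gamma(z)-\frac{f^\gamma(\bar z)}{\gamma(\bar z)}\gamma(z)\Bigr|\le\eta^{-C}\tau,\qquad|f(z)|\le\eta^{-C}\{\tau+|f(\bar z)|\}.
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $\eta^{-C}\tau$. Put $H=f^s/\gamma-f^\gamma/\gamma^2$. By (\ref{endpoint}), $|H-f^\mu/\sigma|\le C\tau$ on $\Gamma(z)$. For $k\le3$, a $k$-line is a sequence of seven points of $\Gamma(z)$ whose $k$th coordinate runs through $u_k(0),\ldots,u_k(6)$ while the others stay fixed. On a $k$-line, $f^\mu/\sigma$ is a linear combination of $e^{-s_k}$ and $f_k^\mu e^{-s_k}$, where $f_k^\mu$ is the $k$th additive component of $f^\mu$. Thus the values of $H$ on every $k$-line lie within $C\tau$ of the same subspace ${\cal L}_k\subset\R^7$ of dimension at most two.

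We first show that $F=(f^s,f^\gamma)$ has nearly constant increments along the grid. Fix $n\in\{6,\ldots,11\}$ and take two $1$-lines in $\Gamma$ with $i_2+i_3=n$. On both, $\gamma=\gamma(\bar z)+\eta(n+i_1)$. By additivity, the difference of $F$ between the two lines is a constant $(b,c)$. The difference of $H$ is then $b/\gamma-c/\gamma^2$, and it lies within $C\tau$ of ${\cal L}_1$. Call $n$ good if $(b,c)$ obeys the bound of Lemma \ref{poles} for every such pair of lines. That lemma shows that at most two values of $n$ are not good. Hence $n$ and $n+1$ are both good for some $n\in\{6,8,10\}$.

Let $F_k(i)$ be the increment of $F$ when $i_k$ moves from $i$ to $i+1$. By additivity, it does not depend on the other coordinates. Goodness of $n$ and $n+1$ gives $F_2(i)\approx F_3(j)$ whenever $i+j\in\{n-1,n\}$. Therefore
\[
F_3(n)\approx F_2(0)\approx F_3(n-1)\approx F_2(1)\approx\cdots\approx F_3(0)\approx F_2(n).
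\]
Repeat the argument with coordinates $1$ and $3$ exchanged. With $(\lambda,\nu)=F_2(0)/\eta$, we obtain
\begin{equation}
F_k(i)\approx\eta(\lambda,\nu)\qquad(1\le k\le3,\ 0\le i\le6). \label{incr}
\end{equation}

Now define the additive functions $b=f^s-\lambda\gamma-\nu$ and $c=f^\gamma-\nu\gamma$. Then
\[
H=\lambda+b/\gamma-c/\gamma^2.
\]
Let $z'$ be $\bar z$ or one of the points $\bar z[j\to z_j]$. Choose distinct $k,l\in\{1,2,3\}$, both different from $j$ in the latter case. Consider the three $k$-lines obtained from $z'$ by setting the $l$th coordinate to $u_l(0)$, $u_l(1)$ and $u_l(2)$. On these lines $\gamma=\gamma(z')+\eta(i_k+i_l)$, and (\ref{incr}) gives $b\approx b(z')$ and $c\approx c(z')$. Lemma \ref{poles} applies with the same coefficients $(\lambda,b(z'),-c(z'))$ on all three lines. It gives $b(z')\approx0$ and $c(z')\approx0$. Consequently, at each of these $d+1$ points,
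\begin{equation}
f\approx\nu\,(0,1,\gamma)^\top+\lambda\,(\sigma,\gamma,0)^\top. \label{kernel}
\end{equation}
By (\ref{add}), $c(z)\approx0$. Together with $\nu\approx f^\gamma(\bar z)/\gamma(\bar z)$, this is the first assertion. Evaluating (\ref{kernel}) at $\bar z$ gives $|\lambda|+|\nu|\le\eta^{-C}\{\tau+|f(\bar z)|\}$. The second assertion now follows from (\ref{kernel}) and (\ref{add}).
\end{proof}

Define $\omega(z)=1+h^{-1}I\{\min_j|z_j-z_j^*|\le h\}$. Then $\int\omega\le C$ and $\int\omega^2\le C/h$.

\begin{lemma}\label{weights}
Let $\tilde\theta\in\Theta$, $h\le1/\ell$ and $0\le t\le C\ell$.

{\rm (a)} Identity {\rm (\ref{w1})} has a solution with $|w_1|\le\ell^C\omega$.

{\rm (b)} Suppose that $\tilde\gamma_*\le-2/\ell$ and that three components of $\tilde\gamma$ have oscillation at least $1/(2L)$. Then {\rm (\ref{w2})} and {\rm (\ref{w3})} have solutions vanishing outside $\Omega$, with
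\[
|w_2|\le\ell^C,\qquad|w_3|+|w_4|\le\ell^C\omega,\qquad|\nu(f)|\le\ell\,\|f^\gamma\|_{L_\infty}.
\]
The functional $\nu$ depends on neither $z^*$ nor $h$.
\end{lemma}

\begin{proof}
Let $z$ be uniform on $Q$. By scaling, $|\K f|\le CE|f(z)|$.

(a) Let $z'$ be independent of $z$ and uniform on a cube in $\Z$ of side $1/\ell$ that contains $Q$. On this cube the entries of $W(t)$ vary by a bounded factor. Every point on the right side of (\ref{add}) lies in the cube and has density at most $\ell^d\omega$. Hence
\begin{equation}
|W(t)(z^*)\K f|\le\ell^C\int\omega\,|W(t)f|\,dz. \label{in1}
\end{equation}

(b) Relabel the coordinates so that the three components are $\tilde g_1,\tilde g_2,\tilde g_3$, and put $\eta=1/(12d\ell)$. For $k\le3$ and $0\le x\le12\eta$, let $\chi_k(x)$ be the smallest $u$ with $\tilde g_k(u)=\min\tilde g_k+x$. This function is lower semicontinuous and hence measurable. Since $\tilde g_k$ is $L$-Lipschitz, the inverse image under $\chi_k$ of a Borel set of length $a$ has length at most $La$.

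Take independent uniform variables $\xi_k$ on $[0,1]$, and put $u_k(i)=\chi_k(\eta(\xi_k+i))$. For $k>3$, take $u_k$ uniform on an interval of length $\eta/L$ containing a minimizer of $\tilde g_k$. Make these choices independently of each other and of $z$. They define a random $\eta$-grid $\Gamma$ for $\tilde\gamma$, and each coordinate of each grid point has density at most $L/\eta$. Thus $\bar z$ has density at most $\ell^C$, and each point of $\Gamma(z)$ has density at most $\ell^C\omega$. On $\Gamma(z)$ we have
\[
\tilde\gamma\le\min\tilde\gamma+\max_j\osc\tilde g_j+12d\eta=\tilde\gamma_*+1/\ell\le-1/\ell.
\]
In particular $\Gamma(z)\subset\Omega$.

Put $\nu(f)=E[f^\gamma(\bar z)/\tilde\gamma(\bar z)]$. Apply Lemma \ref{rigid} to $\tilde\theta$, bound the maximum defining $\tau$ by a sum, and take expectations. This gives
\begin{align}
|\K f|&\le\ell^C\int_\Omega\bigl(|f|+\omega\,|\dot y_{\tilde\theta}^\top f|\bigr)dz, \label{in2}\\
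|\K f^\gamma-\nu(f)\K\tilde\gamma|&\le\ell^C\int_\Omega\omega\,|\dot y_{\tilde\theta}^\top f|\,dz. \label{in3}
\end{align}

By (\ref{in2}), each coordinate of $\K f$ is a linear functional of $(f,\omega\dot y_{\tilde\theta}^\top f)\in L_1(\Omega)^4$ with norm at most $\ell^C$. The Hahn--Banach theorem and the duality of $L_1$ and $L_\infty$ represent it by a function bounded by $\ell^C$. This is (\ref{w2}). In the same way, (\ref{in1}) gives (\ref{w1}) and (\ref{in3}) gives (\ref{w3}).
\end{proof}

Call a pilot {\it $D$-accurate} if $\sup_z|W(t_D)\delta|\le D$, where $W$ is computed from that pilot.

\begin{lemma}\label{initial}
Under {\rm (C1)--(C3)}, with probability at least $1-N^{-2}$, the first pilot is $N^{-c_0}$-accurate and $\|p/\hat p-1\|_{L_\infty}\le N^{-c_0}$.
\end{lemma}

\begin{proof}
Each cube has probability of order $N^{-1/2}$. We use Bernstein's inequality for the cube counts and, given these counts, the Dvoretzky--Kiefer--Wolfowitz inequality. With probability at least $1-N^{-2}$, all counts have relative error at most $N^{-1/5}$, and all within-cube empirical distribution functions have uniform error at most $N^{-1/5}$. Together with (C1), this proves the assertion on $\hat p$.

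Write $D=N^{-c_0}$, $t=t_D$, $u=e^{-rt}=D/R$ and $x=(L+2)u$. Let $z,z'$ lie in the same cube. At levels in $[t-1,t+3]$, the functions $q_{\theta(z)}$ and $q_{\theta(z')}$ differ by at most
\[
C\ell^2N^{-1/(2d)}e^{\gamma(z)_+t}=o(u\,a_{\theta(z)}(t)),
\]
because $ue^{-\gamma(z)_-t}\ge u^2\ge N^{-3c_0}$. Hence $q_{\theta(z)}(t+i+2x)\ge q_{\theta(z')}(t+i+x)$ for $i=0,1,2$. By (C3), the within-cube probability of exceeding $q_{\theta(z)}(t+i+2x)$ is at most $\zeta e^{-t-i}(1-u)$. Likewise, that of exceeding $q_{\theta(z)}(t+i-2x)$ is at least $\zeta e^{-t-i}(1+u)$. Since $N^{-1/5}=o(ue^{-t})$,
\[
\hat q_i=q_{\theta(z)}(t+i)+O(u\,a_{\theta(z)}(t)).
\]

The spacings $q_\theta(t+i+1)-q_\theta(t+i)=e^{s+\gamma(t+i)}\int_0^1e^{\gamma v}dv$ are thus estimated with relative error $O(u)$. Solving in turn for the three parameters gives
\[
\gamma^P-\gamma=O(u),\qquad s^P-s=O(\ell u),\qquad\mu^P-\mu=O(\ell^2ue^{\gamma_+t}).
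\]
For $A\ge3$, the weighted error of $\theta^P$ is therefore $o(D)$. By the triangle inequality, so is that of its projection on $\Theta_N$. The weights computed from $\theta$, $\theta^P$ and the projection agree up to a factor $1+o(1)$.
\end{proof}

\begin{lemma}\label{halve}
Assume {\rm (C1)--(C3)}, and {\rm (C4)} if $\bar\kappa>0$. The constants $A\ge3$ and $A'\ge A+1$ can be chosen so that the following holds on the event of Lemma \ref{initial}. If an iteration of Step 2 starts from a $D$-accurate pilot, then its output is $D/2$-accurate with conditional probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
We have $N^{-1/2}\le D\le N^{-c_0}$, so Lemmas \ref{pseudo}(a) and \ref{weights}(a) apply. Suppose that $\bar\kappa>0$. Its definition gives $R\le D^{-\bar\kappa/(3r)}$. The map $\gamma\mapsto\gamma_*$ is $1$-Lipschitz in the supremum norm, so $\tilde\gamma_*+1/\ell\le-\bar\kappa$. Thus $\tilde\gamma\le-\bar\kappa$ and $W(t_D)$ is the identity on $\Omega$. Also $\osc\tilde g_j\ge\osc g_j-2D$. Hence parts (b) of both lemmas apply as well.

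Taylor's theorem gives $\K\delta=\delta(z^*)+O(h^m)$, and $h^m=e^{-rt_D}=D/R$. By Lemma \ref{pseudo}, identity (\ref{w1}) or (\ref{w2}), and the bound on $p/\hat p$, the conditional mean of $\hat\delta(z^*)$ differs from $W(t_D)\delta(z^*)$ by at most
\begin{equation}
\ell^C(D/R+D^{1+b_0}+DN^{-c_0}). \label{bias}
\end{equation}
Since $C$ does not depend on $A$, we can fix $A\ge3$ so that this is $o(D)$.

Put $v(x)=R^{\alpha(0)}D^{2-\alpha(x)}$, and note that $e^{t_D}\le v(0)$. Let $X$ be a coordinate of $w_3\Xi/\hat p$, or of $w_1\Psi/\hat p$ if $\bar\kappa=0$. Lemmas \ref{pseudo} and \ref{weights} give $EX^2+D|X|\le\ell^Cv(\bar\kappa)/h$. A coordinate of $w_2\Psi/\hat p$ satisfies this with the bound $\ell^Cv(0)$, which has no factor $1/h$. The block size has order $N/\ell$. By Bernstein's inequality, the probability that the corresponding average deviates from its mean by more than $D/R$ is at most
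\begin{equation}
2\exp\{-ND^{\alpha(\bar\kappa)+1/m}/(\ell R)^C\}\quad\text{or}\quad2\exp\{-ND^{\alpha(0)}/(\ell R)^C\}, \label{bern}
\end{equation}
respectively. As $D\ge\ell^{A'}\eps_N(\bar\kappa)$, we can fix $A'\ge A+1$ so that both are at most $e^{-\ell^2}$.

A union bound over the $O(N^d)$ grid points shows that $\max_{\cal G}|\hat\delta-W(t_D)\delta|=o(D)$ with probability at least $1-N^{-2}$. The new pilot $\theta'$ then satisfies $\max_{\cal G}|W(t_D)(\theta'-\theta)|=o(D)$. This extends to $\Z$, because $\theta'-\theta$ is Lipschitz and $W(t_D)$ varies by a factor $1+o(1)$ within one mesh. Finally, $e^{-\gamma'_+t_{D/2}}\le2e^{-\tilde\gamma_+t_D}$. Hence $\theta'$ is $D/2$-accurate.
\end{proof}

For the lower bounds, let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $\theta_0\in\R^3$, let $P_0$ have mass $1-\zeta$ at $\mu_0-1$ and survival function $\zeta S_{\theta_0}$ on $[\mu_0,\infty)$.

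\begin{lemma}\label{splice}
There is $c>0$ such that the following holds for $0\le x\le r$ and all small $\eps>0$. Let $\theta\in\R^3$ with $\mu\ge\mu_0$. Suppose that at $y=q_{\theta_0}(t)$,
\begin{equation}
|S_\theta/S_{\theta_0}-1|+|S'_\theta/S'_{\theta_0}-1|\le c\,\eps e^{xt}\qquad\text{for }0\le t\le t_2=\alpha(x)\log(1/\eps). \label{ratio}
\end{equation}
Then there is a law $P_\theta$ with tail parameter $\theta$ such that $d_H^2(P_\theta,P_0)\le C\eps^{\alpha(x)}\log(1/\eps)$. It equals $P_0$ if $\theta=\theta_0$.
\end{lemma}

\begin{proof}
Let $t_1=\log(1/\eps)/(r+x)$, $y_1=q_{\theta_0}(t_1)$ and $y_2=q_{\theta_0}(t_1+1)$. For small $\eps$ we have $t_1+1\le t_2$. Also $\eps e^{xt_2}\le1$, since $x\alpha(x)\le1$. Let $P_\theta$ agree with $P_0$ below $y_1$ and have survival function $\zeta S_\theta$ above $y_2$. On $[y_1,y_2]$, multiply the density of $P_0$ by
\[
\frac{S_{\theta_0}(y_1)-S_\theta(y_2)}{S_{\theta_0}(y_1)-S_{\theta_0}(y_2)}=1+O(c\,\eps e^{xt_1}).
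\]
This defines a probability law, and (\ref{tail}) is exact above $y_2$. At $y=q_{\theta_0}(t)$ with $0\le t\le t_1+1$, the ratio of its survival function to $\zeta S_\theta$ is $1+O(c\,\eps e^{xt})$. There, $\eps e^{xt}\le Ce^{-rt}\le CS_\theta(y)^r$. Thus (\ref{tail}) holds if $c$ is small.

Both laws give mass at most $2e^{-t_2}=2\eps^{\alpha(x)}$ to $(q_{\theta_0}(t_2),\infty)$. Therefore
\[
d_H^2(P_\theta,P_0)\le C\int_{t_1}^{t_2}\eps^2e^{(2x-1)t}dt+4\eps^{\alpha(x)}.
\]
The integrand is largest at $t_1$ if $x\le1/2$, and at $t_2$ otherwise. In both cases its maximum is $\eps^{\alpha(x)}$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\eps_N(\bar\kappa)\ge N^{-1/2}$, Step 2 has at most $\lfloor\ell\rfloor$ iterations. It has at least one, since $c_0(\alpha(0)+1/m)<1$. By Lemmas \ref{initial} and \ref{halve}, with probability at least $1-(\ell+1)N^{-2}$, the estimator $\hat\theta$ is $D$-accurate with
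\begin{equation}
\ell^{A'}\eps_N(\bar\kappa)/2\le D<\ell^{A'}\eps_N(\bar\kappa). \label{final}
\end{equation}
On this event $0\le\kappa-\bar\kappa\le C\log R/\ell$. The exponent of $N$ in $\eps_N(x)$ is Lipschitz in $x$, so $\eps_N(\bar\kappa)\le R^C\eps_N(\kappa)$. This proves the first assertion. If $\bar\kappa$ is set to zero, (C4) is never used, and (\ref{final}) gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Constants may now depend on $\theta_0$. Let $Z$ be uniform. We first verify (\ref{ratio}) at a fixed covariate value for three perturbations. In each, $0\le u\le\eps\ell^{-4}$ and $\log(1/\eps)=O(\ell)$.

\smallskip\noindent
(P1) Let $\theta=\theta_0+(0,0,u)^\top$, where $\gamma_0\ge-x-L/\ell$. Apply Lemma \ref{expand} with $\tilde\theta=\theta_0$ and $D=\eps\ell^{-4}$. For $t\le t_2$ we have $B\le C\ell^{-4}\eps e^{xt}\le\ell^{-3}$, so $\Delta=O(\ell^{-2}\eps e^{xt})$. The two ratios in (\ref{ratio}) are $G_\gamma(\Delta)$ and $G_\gamma(\Delta)^{1+\gamma}e^{-ut}$. Hence (\ref{ratio}) holds.

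\smallskip\noindent
(P2) Let $\mu=\mu_0$ and $(\sigma,\gamma)=e^u(\sigma_0,\gamma_0)$. Then $S_\theta=S_{\theta_0}^{\exp(-u)}$, and both ratios are $1+O(\ell u)$. Hence (\ref{ratio}) holds with $x=0$.

\smallskip\noindent
(P3) Let $\theta=\theta_0+(u,0,-u)^\top$ at a point of the slab in (ii). There $\dot y_{\theta_0}^\top\delta=0$, so $V(t)^\top\delta=O(\ell u)$. For $t\le\alpha(0)\log(1/\eps)$, Lemma \ref{expand} applies with $D=u$ and $B\le u/\eps\le\ell^{-4}$. It gives $\Delta=O(\ell u)$. The two ratios are $G_\gamma(\Delta)$ and $G_\gamma(\Delta)^{1+\gamma}e^{ut}$, so (\ref{ratio}) holds with $x=0$.

\smallskip
Suppose that one of these perturbations is available, with exponent $x$, on a slab $\{z_j\in I\}$ where $I$ has length $1/\ell$. Put $\eps=(N\ell^2)^{-1/(\alpha(x)+1/m)}$ and $h=\eps^{1/m}$. Choose $n=\lfloor1/(\ell h)\rfloor$ disjoint intervals $(x_i,x_i+h)$ in $I$. Let $\phi:\R\to[0,1]$ be a nonzero smooth function supported in $(0,1)$. For $b\in\{0,1\}^n$, use the perturbation size
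\[
u_b(z)=\eps\ell^{-4}\sum_{i=1}^nb_i\,\phi\bigl((z_j-x_i)/h\bigr),
\]
and take the conditional laws from Lemma \ref{splice}. We use (P2) in this construction only if $\gamma_0$ depends on $z_j$ alone and is bounded away from zero on $I$. The perturbed parameters are then additive in every case. Their components change by $O(\ell^{-4})$ in H\"older norm, so they belong to $\Theta$ and to the required neighborhood of $\theta_0$.

Changing one bit of $b$ changes $\gamma$ on one slab of width $h$, by at least $\eps\ell^{-4}h/C$ in $L_1$. The squared Hellinger distance between the two sample laws is at most $CNh\eps^{\alpha(x)}\ell=C/\ell$. Assouad's lemma (Tsybakov 2009, Section 2.7.2) gives
\begin{equation}
{\cal R}_N(\theta_0)\ge n\eps\ell^{-4}h/C\ge\ell^{-C}N^{-1/(\alpha(x)+1/m)}. \label{assouad}
\end{equation}

For the first assertion, choose $j$ and a point of $I$ attaining the maxima in (\ref{star}) for $\gamma_0$. Then $\gamma_0\ge-\kappa_0-L/\ell$ on the slab, and (P1) gives (\ref{assouad}) with $x=\kappa_0$. This suffices if $\kappa_0=0$. If $\kappa_0>0$, then $\gamma_0\not\equiv0$. Apply (P2) on all of $\Z$ with the constant $u=\eps\ell^{-4}$, where $\eps=(N\ell^2)^{-1/\alpha(0)}$. This preserves additivity. The two sample laws have squared Hellinger distance $O(1/\ell)$, while the shapes differ by at least $u/C$ in $L_1$. Le Cam's two-point bound gives ${\cal R}_N(\theta_0)\ge\ell^{-C}N^{-1/\alpha(0)}$, which completes the first assertion.

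In case (i), use (P2) in (\ref{assouad}) if $\gamma_0\not\equiv0$. If $\gamma_0\equiv0$, the first assertion already applies. In case (ii), use (P3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Work on the event in the proof of Theorem \ref{upper}, and put $\delta=\theta-\hat\theta$. Here $\bar\kappa\to\kappa>0$, so (\ref{final}) shows that $D$ has order $\ell^{A'}N^{-1/\alpha(0)}$.

Lemma \ref{pseudo}(b) applies with $R'$. Repeat the proof of Lemma \ref{halve} for $\mathbb P[w_4\Xi]$, using (\ref{w3}). The bias is bounded by (\ref{bias}) with $R'$ in place of $R$. Only the first bound in (\ref{bern}) is needed. Its exponent grows as a power of $N$, because $\alpha(\kappa)+1/m<\alpha(0)$ and $R'=N^{o(1)}$. With probability tending to one, uniformly on ${\cal G}$,
\[
\mathbb P[w_4\Xi]=\delta^\gamma(z^*)-\nu\,\hat\gamma(z^*)+O(\ell^CD/R'),\qquad\nu=\nu(\delta)=O(\ell D).
\]
The number $R'$ exceeds every fixed power of $\ell$, and $k_N^{-1/2}\ge N^{-1/\alpha(0)}$. Hence
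\begin{equation}
\|\check\gamma-(1-\nu)\gamma\|_{L_\infty}=o(k_N^{-1/2}/\ell). \label{profile}
\end{equation}

Condition on the first three quarters. The level $t=\log(N/k_N)$ satisfies $e^{-rt}=o(k_N^{-1/2})$. Since $A'\ge A+1$, it also satisfies $t_D\le t\le(1+b_0)\log(1/D)/r$. Lemma \ref{pseudo}(a) and (\ref{profile}) give, uniformly in $z$,
\[
\hat\gamma(z)+E[\Psi^\gamma\mid z]=\gamma(z)+o(k_N^{-1/2})=\check\gamma(z)/(1-\nu)+o(k_N^{-1/2}).
\]
Let $n$ be the size of the last quarter, and put $\Sigma=\sum_i\check\gamma(Z_i)^2$ and $X_i=\check\gamma(Z_i)(\Psi_i^\gamma-E[\Psi_i^\gamma\mid Z_i])$. Then $\Sigma/n\to\int\gamma^2p\,dz>0$ in probability, and
\[
\hat c=(1-\nu)^{-1}+\Sigma^{-1}\sum_iX_i+o_P(k_N^{-1/2}).
\]
By Lemma \ref{pseudo}(a), $EX_1^2$ has exact order $N/k_N$ and $|X_i|\le CN/k_N$. Thus $\max_iX_i^2/(nEX_1^2)\le C/k_N$. Lindeberg's theorem gives $\sum_iX_i/(nEX_1^2)^{1/2}\stackrel{D}{\to}N(0,1)$, and Chebyshev's inequality gives $\sum_iX_i^2/(nEX_1^2)\to1$ in probability. Since $E[\Psi^\gamma\mid z]=o(1)$ uniformly,
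\[
\hat v=(nEX_1^2)^{1/2}\,\Sigma^{-1}\{1+o_P(1)\},
\]
which has exact order $k_N^{-1/2}$ in probability. Therefore $G_N=\{(1-\nu)\hat c-1\}/\hat v$ converges in distribution to $N(0,1)$. Multiplying (\ref{profile}) by $\hat c$ proves the uniform expansion.

For the band, note that $\|\gamma^\dagger-\gamma\|_{L_\infty}=o_P(1/\ell)$. Outside an event of vanishing probability, $|G_N|\le x$ therefore implies coverage at every $z$. Conversely, coverage at one fixed point where $\gamma\ne0$ implies $|G_N|\le x+o_P(1)$. The coverage probability thus converges to $P(|G|\le x)$.
\end{proof}

\end{document}
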